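# Nearly Optimal Complexity of a Nested Projection Method for Convex Functions with Few Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex quadratic function can be minimized quickly when the eigenvalues of its Hessian form a few clusters. This phenomenon is shown to extend to convex functions that are neither smooth nor separable. Suppose that, at each height $t$ under consideration, an ellipsoid and its double fit between the level sets of heights $t$ and $Kt$. Suppose also that the ellipsoid has at most $m$ distinct semiaxis lengths, all in an interval $[r,2^Jr]$. The ellipsoids are unknown and may rotate with $t$. By nesting the projection contained in the spectral PRP direction, a deterministic descent method is constructed that halves a bound on the error with $(mK)^{O(m)}J^{m-1}(\log J)^{m+1}$ evaluations, in any dimension. It stores $O(m)$ vectors and takes $m,K,r,J$ and the initial error bound as input. For fixed $m$ and $K\ge8$, and for large $J$, the total cost is optimal among deterministic first-order methods up to the power of $\log J$. Weakly convex functions are also covered, under an error bound and a restriction on negative curvature. The constants are large, and the result is theoretical.

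## 1. Introduction

Conjugate gradient methods are valued for their small storage and for their behavior on badly scaled problems. On a strongly convex quadratic, the second property is well understood. The method terminates in $m$ steps if the Hessian has $m$ distinct eigenvalues [1]. If the eigenvalues form $m$ clusters, the ratios between the clusters enter the iteration count only through logarithms (see [2, 7]). This paper asks whether a low-memory method can have the same property on nonquadratic functions.

We consider the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where an *evaluation* returns the value and one subgradient of $f$ at a point. For smooth $f$, Jiang, Deng, Zheng, and Wan [3] studied the spectral Polak–Ribière–Polyak (PRP) direction

$$d_k=-\theta_kg_k+\beta_kd_{k-1},\qquad \beta_k=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},\qquad \theta_k=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}. \tag{1.2}$$

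Here $g_k$ is the gradient at $x_k$, $d_0=-g_0$, and $\theta_k$ is written in an equivalent form; see also Cheng [4]. They proved global convergence under an Armijo-type rule with a quadratic term, but gave no rate. The later global rates for nonlinear conjugate gradient methods in [5, 6] are polynomial in the overall condition number and do not benefit from clustering.

Logarithmic bounds are known under additional structure.

- Kelner et al. [7] treat sums of $m$ smooth strongly convex functions acting on unknown, mutually orthogonal subspaces. They also prove a lower bound by potential theory. This is the work closest to ours.
- Davis and Jiang [8] obtain the local bound $O(\log^3(1/\epsilon))$ for nonsmooth functions with quadratic growth and a regular active manifold. A nearly linear rate for smooth functions with fourth-order growth is given in [9]. Both settings have two scales.
- Zhang and Sra [10] prove linear convergence for convex piecewise smooth functions with quadratic growth. Their rate and storage depend on the number of pieces.
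- Cutting-plane methods [11] and their low-memory recursive versions [12] have logarithmic or polylogarithmic complexity, with a dependence on $n$.

Our hypothesis concerns only the level sets $\Omega(t)=\{x: f(x)\le f^*+t\}$, where $f^*=\min f$. For convex $f$, it is that

$$\Omega(t)\subset c_t+E_t,\qquad c_t+2E_t\subset\Omega(Kt) \tag{1.3}$$

for some point $c_t$ and some ellipsoid $E_t$ with at most $m$ distinct semiaxis lengths, all in $[r,2^Jr]$. We prove that, given these constants, an error bound $\Delta_0$ can be reduced to $\epsilon$ with

$$(mK)^{O(m)}\,J^{m-1}(\log J)^{m+1}\,\lceil\log_2(\Delta_0/\epsilon)\rceil \tag{1.4}$$

evaluations, provided (1.3) holds for $t\in[\epsilon,3\Delta_0]$. The factor $J^{m-1}\log(\Delta_0/\epsilon)$ is necessary already for quadratics. Thus, for fixed $m$ and $K$, giving up smoothness and separability costs at most a power of $\log J$. The case $m=1$ corresponds to the classical linear convergence of subgradient methods [13]. As far as we know, no dimension-free polylogarithmic bound was available for nonsmooth, nonseparable functions with three or more scales.

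Several ingredients have precedents. Aggregating subgradients from rejected trial points goes back to Wolfe [14]. A stiff component is reduced geometrically by repeated subgradient corrections in [8], and recursion over scales is used in [7]. Recursive generation of valid inequalities appears in [12, 15]. The new step is to pass between two widely separated scales at logarithmic cost, with almost no loss in the quality of a cut and with a computable test of success.

Section 2 describes the algorithm, and Section 3 proves (1.4). Section 4 contains the lower bound and examples, and Section 5 concludes.

## 2. Nested Projection Algorithm

The direction (1.2) can be written as

$$d_k=-g_k+\beta_k\Big(d_{k-1}-\frac{g_k^Td_{k-1}}{\|g_k\|^2}\,g_k\Big). \tag{2.1}$$

The projection in parentheses acts as a filter. For example, feed (2.1) the gradients $g_k=((-1)^k\sigma,1)$ from alternate walls of the valley $\sigma|x_1|+x_2$, where $\sigma\ge3$. Then $d_k=-g_k+\tau_k((-1)^k,-\sigma)$, with $\tau_0=0$ and

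$$\tau_k=\frac{2\sigma^2}{(\sigma^2+1)^2}\big(2\sigma+(\sigma^2-1)\tau_{k-1}\big).$$

After $O(\log\sigma)$ steps we have $\tau_k>\sigma/2$, and $d_k$ descends on both walls. Our algorithm uses a damped form of this projection once for each gap between scales.

Fix integers $m\ge1$, $J\ge2$ and numbers $K\ge2$, $r>0$, $\delta\ge0$. For convex $f$ we take $\delta=0$. Put

$$H=\lceil2^{15}mK^2\rceil,\quad \nu=1-\frac1H,\quad a_0=\frac{2^{-J-1}}{r},\quad \mathcal G=\{a_0,2a_0,\dots,2^Ja_0\}.$$

At an iterate $x$ with an error bound $\Delta$, define

$$\psi(z)=2+\frac K\Delta\big(f(x+z)-f(x)+\delta\|z\|^2\big). \tag{2.2}$$

A step $z$ is *accepted* if $\psi(z)\le15/8$, that is, if

$$f(x+z)\le f(x)-\frac{\Delta}{8K}-\delta\|z\|^2. \tag{2.3}$$

This has the form of the Armijo-type rule in [3]. An acceptance interrupts all running procedures and ends the iteration.

A *generator* is a procedure that receives $z\in R^n$ and either returns an affine function or *fails*. If a generator called by Average, Project, or Bridge fails, the calling procedure fails immediately.

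**Search$(z)$.** If (2.3) holds, accept $z$. Otherwise, if $\psi(z)\le4$, put $y=z$. If $\psi(z)>4$, find a positive multiple $y$ of $z$ with $3\le\psi(y)\le4$, by bisection on $\ln\|y\|$ over the range $\|y\|\in[(2^Ja_0H)^{-1},a_0^{-1}]$. Take $g\in\partial\psi(y)$ and return $\ell(w)=\psi(y)+g^T(w-y)$.

**Average$(\mathcal O,R;z)$.** Put $y_0=z$, $\ell_0=\mathcal O(z)$, and

$$N=H^{94},\qquad D=\frac{4H^{15}\ell_0(z)}R,\qquad h=\frac{D}{2H^{15}R\sqrt N}.$$

Let $\Pi$ be the projection onto the ball $\|y-z\|\le D$. For $i=0,\dots,N-2$, compute

$$y_{i+1}=\Pi\Big(y_i-h\nabla\ell_i-hR\frac{y_i-z}{\|y_i-z\|}\Big),\qquad \ell_{i+1}=\mathcal O(y_{i+1}),$$

where the quotient is zero if $y_i=z$. Return $N^{-1}\sum_{i<N}\ell_i$.

**Project$(\mathcal O,a,\rho;d)$.** Put $d_0=d$ and $T=\lceil1024\ln(1/\rho)\rceil$. For $i=0,\dots,T-1$, stopping early if $d_i=0$, compute

$$\ell_i=\mathcal O\Big(\frac{8d_i}{a_0\|d_i\|}\Big),\quad g_i=\nabla\ell_i,\quad \lambda_i=\frac{g_i^Td_i}4,\quad d_{i+1}=d_i-\frac{\lambda_i}{a^2}g_i. \tag{2.4}$$

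Return the final vector $d^+$, the function $\ell^+=\sum\lambda_i\ell_i$, and the number $\Lambda=\sum\lambda_i$.

**Bridge$(\mathcal O,a,R;z)$.** Put $\rho=R/a$ and $\ell^0=\mathcal O(z)$. If $\rho>H^{-14}$, return $\ell^0$. Otherwise proceed as follows.

1. Let $y$ be the final vector of Project$(\mathcal O,a,\rho;z)$.
2. Let $\bar\ell=$ Average$(\mathcal O,H^{-6}a;y)$.
3. Obtain $\ell^+$ and $\Lambda$ from Project$(\mathcal O,a,\rho;-\nabla\bar\ell/a^2)$.
4. Put $\omega=H^4\rho$ and $\ell=(\bar\ell+\ell^++\omega\ell^0)/(1+\Lambda+\omega)$.

Return $\ell$ if

$$\|\nabla\ell\|\le H^{15}R,\qquad \ell(z)\ge\nu\big(\bar\ell(y)+R\|z-y\|\big). \tag{2.5}$$

If (2.5) does not hold, report a *rejection*. A rejection is distinct from a failure.

We now nest these procedures. For $R\in\mathcal G$ and $0\le j\le m-1$, let

$$\mathcal O_j^R(z)=\text{Average}(\mathcal Q_j^R,R;z),$$

where the generators $\mathcal Q_j^R$ are defined as follows.

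- $\mathcal Q_0^R(z)$ returns $\ell=$ Search$(z)$ if $\|\nabla\ell\|\le HR$, and fails otherwise.
- For $j\ge1$, $\mathcal Q_j^R(z)$ starts with the candidates $a\in\mathcal G$, $a\ge R$. It repeatedly runs Bridge$(\mathcal O_{j-1}^a,a,R;z)$ with a median candidate $a$. After a failure it discards $a$ and all smaller candidates. After a rejection it discards $a$ and all larger candidates. It returns the first affine function obtained, and fails if no candidate remains.

**Algorithm 2.1** (Nested Projection Algorithm).

*Step 1.* Choose $x_0$, a bound $\Delta_0\ge f(x_0)-f^*$, and $\epsilon\in(0,\Delta_0)$. Set $k:=0$.

*Step 2.* If $\Delta_k\le\epsilon$, stop. Otherwise form $\psi$ with $x=x_k$ and $\Delta=\Delta_k$.

*Step 3.* Start with the candidates $R\in\mathcal G$. While a candidate remains, run Average$(\mathcal O_{m-1}^R,R/H;0)$ with a median candidate $R$. If it fails, discard $R$ and all smaller candidates. Otherwise discard $R$ and all larger candidates.

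*Step 4.* If a step $z$ was accepted during Step 3, set $x_{k+1}=x_k+z$ and $\Delta_{k+1}=\Delta_k$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/2$. Increase $k$ by one and go to Step 2.

*Remark 2.2.* An affine function occupies one vector and one scalar, and all sums are accumulated as they are formed. The recursion has depth $O(m)$, so $O(m)$ vectors are stored. The algorithm borrows the projection in (2.1), but it does not reduce to the linear conjugate gradient method on quadratics.

## 3. Global Convergence and Complexity

The analysis is in exact arithmetic and uses two assumptions.

**Assumption 3.1.** The function $f:R^n\to R$ attains its minimum $f^*$, and $f+\delta\|\cdot\|^2$ is convex. For every $x\in\Omega(\Delta_0)$,

$$\inf_z\{f(x+z)+\delta\|z\|^2\}\le f(x)-\frac{f(x)-f^*}{K}. \tag{3.1}$$

**Assumption 3.2.** For every $t\in[\epsilon,3\Delta_0]$, there are a point $c_t$ and an ellipsoid $E_t$ centered at the origin that satisfy (1.3). The semiaxes of $E_t$ have at most $m$ distinct lengths, all in $[r,2^Jr]$. Moreover, $\delta\|s\|^2\le Kt$ for $s\in E_t$.

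If $f$ is convex and $\delta=0$, then (3.1) and the last inequality hold automatically.

Until Theorem 3.8, we fix an iteration with $\epsilon<\Delta\le\Delta_0$ and $f(x)-f^*\le\Delta$. Statements about outputs refer to calls that are not interrupted by an acceptance.

Let $E=E_{3\Delta}$, let $|\cdot|$ be the norm with unit ball $2E$, and let $|\cdot|_*$ be its dual. Then

$$|z|^2=\sum_i b_i^2\|P_iz\|^2,$$

where the $P_i$ are complementary orthogonal projectors. There are at most $m$ distinct *weights* $b_i$, and they lie in $[a_0,2^Ja_0]$. For $R>0$, define

$$|z|_R=\min_y\{|y|+R\|z-y\|\}=\max\{g^Tz:\ |g|_*\le1,\ \|g\|\le R\}, \tag{3.2}$$

and put $W_R(z)=\max\{15/8,|z|_R\}$. The function $W_R$ is $R$-Lipschitz in $z$ and nondecreasing in $R$.

Let $\mathcal L$ be the set of affine functions $\ell\le\psi$ with $|\nabla\ell|_*\le H$ and $\ell(0)\ge-H$. This set is convex, and its members satisfy $\ell(0)\le2$. A generator has *type* $(\theta,R,\sigma)$ if every function $\ell$ that it returns at $z$ satisfies

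$$\ell\in\mathcal L,\qquad \ell(z)\ge\theta W_R(z),\qquad \|\nabla\ell\|\le\sigma R. \tag{3.3}$$

Type $(\theta,a,2)$ implies type $(\theta,R,2a/R)$ for every $R\le a$. In Lemmas 3.4–3.6 we assume $9/10\le\theta\le1$.

We begin with the line search.

**Lemma 3.3.** *If $\psi(y)\le4$ and $g\in\partial\psi(y)$, then $|y|\le1$ and $|g|_*\le H$. Search$(z)$ uses $O(\log(HJ))$ evaluations and returns $\ell\in\mathcal L$ with $\ell(z)\ge\max\{15/8,|z|\}$.*

*Proof.* If $\psi(y)\le4$, then $x$ and $x+y$ belong to $\Omega(3\Delta)\subset c_{3\Delta}+E$. Hence $y\in2E$. For $s\in E$, we have $x+y+s\in\Omega(3K\Delta)$ and $y+s\in3E$, so

$$\psi(y+s)\le2+\frac K\Delta(3K\Delta+27K\Delta)=2+30K^2.$$

Since $\psi(y)\ge2-K$, convexity gives $g^Ts\le31K^2$. Therefore $|g|_*\le62K^2\le H$.

Suppose $\psi(z)>4$. Since $\psi(0)=2$, the segment $[0,z]$ contains unique points $y_3,y_4$ at which $\psi$ equals 3 and 4. The bounds just proved give

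$$|y_3|\ge1/H,\qquad |y_4-y_3|\ge1/H,\qquad |y_4|\le1.$$

Thus $[\|y_3\|,\|y_4\|]$ lies in the bisection range, and its endpoints have ratio at least $1+1/H$. This gives the evaluation count.

The returned function is a minorant of $\psi$ with $\ell(0)=\psi(y)-g^Ty\ge-H$, so $\ell\in\mathcal L$. If $y=z$, then $\ell(z)>15/8>|z|$. Otherwise $y=\alpha z$ with $0<\alpha<1$, and $g^Ty\ge\psi(y)-2\ge1$. Then

$$\ell(z)=\psi(y)+(\alpha^{-1}-1)g^Ty\ge2+\alpha^{-1}\ge2+|z|.\qquad\square$$

Averaging reduces the slope of a cut by a fixed power of $H$, with almost no loss in its value.

**Lemma 3.4.** *If $\mathcal O$ has type $(\theta,R,H^{15})$, then Average$(\mathcal O,R;\cdot)$ has type $(\nu\theta,R,2)$.*

*Proof.* Write $W=W_R(z)$. By (3.2), every $\ell\in\mathcal L$ with $\|\nabla\ell\|\le H^{15}R$ satisfies

$$\ell(z)\le2+H^{15}|z|_R\le2H^{15}W. \tag{3.4}$$

Together with $\ell_0(z)\ge W/2$, this gives $2H^{15}W\le DR\le8H^{30}W$.

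The convex functions $\varphi_i(y)=\ell_i(y)+R\|y-z\|$ are $M$-Lipschitz with $M=2H^{15}R$. Also,

$$\varphi_i(y_i)\ge\theta W_R(y_i)+R\|y_i-z\|\ge\theta W.$$

We use the standard regret argument [16]. Define $y_N$ by the same recursion. For $\|y-z\|\le D$,

$$\|y_{i+1}-y\|^2\le\|y_i-y\|^2-2h\big(\varphi_i(y_i)-\varphi_i(y)\big)+h^2M^2.$$

Summing over $i<N$ shows that the output $\bar\ell$ satisfies

$$\bar\ell(y)+R\|y-z\|\ge\theta W-\frac{DM}{\sqrt N}\ge\theta W-\frac{16W}{H^2}\ge\nu\theta W.$$

Taking $y=z$ gives the required value. Taking $y$ at distance $D$ from $z$ in the direction $-\nabla\bar\ell$, and using (3.4), gives

$$D(\|\nabla\bar\ell\|-R)\le\bar\ell(z)\le DR.$$

Finally, $\bar\ell\in\mathcal L$ by convexity. $\square$

Averaging across a wide range of scales would have polynomial cost. The projections (2.4) avoid this when the following *gap condition* holds:

$$\rho=R/a\le H^{-14},\quad\text{and every weight is at most }R\text{ or at least }a/2. \tag{3.5}$$

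Under (3.5), let $U$ be the sum of the eigenspaces with weights at most $R$, and let $V=U^\perp$. Subscripts $U$ and $V$ denote components.

The substitution $z\mapsto az$ divides all weights, slopes, and the parameters $a_0,a,R$ by $a$. It leaves the procedures otherwise unchanged. We may therefore normalize $a=1$ and $R=\rho$. Choosing $g$ in $U$ or $V$ in (3.2) then gives

$$|d|_1\ge\tfrac12\|d_V\|,\qquad |d|_\rho\ge\max\{|d_U|,\rho\|d_V\|\}. \tag{3.6}$$

Moreover, the slope $g$ of any member of $\mathcal L$ satisfies

$$|g_U|_*\le H,\qquad \|g_U\|\le H\rho,\qquad |g_U|\le H\rho^2. \tag{3.7}$$

**Lemma 3.5.** *Let $a\in\mathcal G$ and let $\mathcal O$ have type $(\theta,a,2)$. Then all $\lambda_i$ in Project$(\mathcal O,a,\rho;d)$ are nonnegative. Suppose also that (3.5) holds, normalize $a=1$, and let $B\ge|d_U|+\rho\|d_V\|$. Then*

$$|d_U^+|\le2B,\qquad \|d_V^+\|\le H^2B,\qquad \Lambda\le H\|d_V\|+H^2\rho^{-1/2}B. \tag{3.8}$$

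*Proof.* Since $|w|_a\ge a_0\|w\|$, the query point $w$ in (2.4) satisfies $|w|_a\ge8$. Hence

$$g_i^Tw=\ell_i(w)-\ell_i(0)\ge\tfrac12|w|_a-2\ge\tfrac14|w|_a.$$

It follows that $\lambda_i\ge|d_i|_a/16\ge0$.

Now assume (3.5) with $a=1$, and write $d_i=u_i+v_i$ with $u_i\in U$, $v_i\in V$. By (3.6), (3.7), and $\|g_i\|\le2$,

$$\frac{\|v_i\|}{32}\le\lambda_i\le\frac{2\|v_i\|+H|u_i|}{4},\qquad g_i^Tv_i\ge4\lambda_i-H|u_i|.$$

Consequently,

$$\begin{aligned}\|v_{i+1}\|^2&\le\|v_i\|^2-4\lambda_i^2+2H\lambda_i|u_i|\\&\le\|v_i\|^2-2\lambda_i^2+\tfrac12H^2|u_i|^2\\&\le\big(1-\tfrac1{512}\big)\|v_i\|^2+\tfrac12H^2|u_i|^2.\end{aligned}$$

Suppose that $|u_i|\le2B$ for all $i\le l$, where $l<T$. This is true for $l=0$. Then

$$\|v_i\|\le e^{-i/1024}\|v_0\|+32HB\qquad(i\le l+1). \tag{3.9}$$

Since $T\le1024\rho^{-1/2}$ and $H\ge2^{15}$, we obtain

$$\sum_{i\le l}\lambda_i\le513\|v_0\|+17HBT\le H\|v_0\|+H^2\rho^{-1/2}B.$$

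By (3.7),

$$|u_{l+1}-u_0|\le H\rho^2\sum_{i\le l}\lambda_i\le(H^2\rho+H^3\rho^{3/2})B\le B.$$

This closes the induction and proves the first and third bounds in (3.8). If the procedure stops early, then $d^+=0$. Otherwise (3.9) gives $\|v_T\|\le\rho\|v_0\|+32HB\le H^2B$. $\square$

The next lemma is the central step. Its first part does not require the gap condition, which allows the algorithm to search for the scales.

**Lemma 3.6.** *Let $R\le a$ belong to $\mathcal G$, and let $\mathcal O$ have type $(\theta,a,2)$.*

*(i) Every function returned by Bridge$(\mathcal O,a,R;z)$ satisfies (3.3) with parameters $(\nu^2\theta,R,H^{15})$.*

*(ii) If every weight is at most $R$ or at least $a/2$, then Bridge does not report a rejection.*

*Proof.* If $\rho>H^{-14}$, both claims follow from $2a\le H^{15}R$ and $W_a\ge W_R$. Assume therefore that $\rho\le H^{-14}$, and put

$$S=\bar\ell(y)+R\|z-y\|.$$

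Lemma 3.4, applied with parameter $H^{-6}a\ge R$, gives

$$\|\nabla\bar\ell\|\le2H^{-6}a,\qquad S\ge\nu\theta W_R(y)+R\|z-y\|\ge\nu\theta W_R(z). \tag{3.10}$$

Since the $\lambda_i$ are nonnegative, $\ell$ is a convex combination of members of $\mathcal L$. Thus (2.5) and (3.10) prove (i).

For (ii), normalize $a=1$ and put $B=|z_U|+\rho\|z_V\|$. By (3.6) and (3.10), $S\ge1$ and $B\le4S$. Apply Lemma 3.5 to the first call of Project. Each of its steps has length at most $2\lambda_i$, so

$$|y_U|\le8S,\qquad \|y_V\|\le4H^2S,\qquad \|z-y\|\le2H\|z_V\|+8H^2\rho^{-1/2}S. \tag{3.11}$$

The second call starts from $d=-\nabla\bar\ell$. By (3.7) and (3.10),

$$|d_U|+\rho\|d_V\|\le H\rho^2+2H^{-6}\rho\le\rho.$$

Lemma 3.5 therefore applies with $\rho$ in place of $B$. It gives

$$\Lambda\le2H^{-5}+H^2\rho^{1/2}\le3H^{-5}.$$

Put $\tilde\ell=\bar\ell+\ell^+$. By (2.4), $\nabla\tilde\ell=-d^+$. Its $V$-component has Euclidean norm at most $H^2\rho$ by (3.8). Its $U$-component has Euclidean norm at most $(1+\Lambda)H\rho$ by (3.7). Hence

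$$\|\nabla\tilde\ell\|\le2H^2\rho,\qquad \|\nabla\ell\|\le2H^2\rho+2\omega\le H^{15}\rho. \tag{3.12}$$

This is the first inequality in (2.5).

By (3.11), each function $\ell_i$ entering $\ell^+$ satisfies

$$\ell_i(y)\ge-H-H|y_U|-2\|y_V\|\ge-H^3S.$$

Thus $\tilde\ell(y)\ge\bar\ell(y)-3H^{-2}S$. Using (3.12) and then (3.11), we get

$$\begin{aligned}\tilde\ell(z)&\ge S-3H^{-2}S-3H^2\rho\|z-y\|\\&\ge S-3H^{-2}S-24H^4\rho^{1/2}S-6H^3\rho\|z_V\|\\&\ge(1-4H^{-2})S-6H^3\rho\|z_V\|.\end{aligned}$$

By (3.3) and (3.6), $\ell^0(z)\ge\|z_V\|/4$. Therefore $\omega\ell^0(z)\ge6H^3\rho\|z_V\|$, which compensates for the last term. Since $\Lambda+\omega\le H^{-2}$,

$$\ell(z)\ge\frac{1-4H^{-2}}{1+H^{-2}}\,S\ge\nu S.$$

This is the second inequality in (2.5). $\square$

**Lemma 3.7.** *For $R\in\mathcal G$ and $0\le j\le m-1$, the generator $\mathcal O_j^R$ has type $(\nu^{3j+1},R,2)$. It never fails if at most $j$ distinct weights exceed $R$.*

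*Proof.* Since $\nu^{3m}\ge1-3m/H>9/10$, the preceding lemmas apply at every level. By Lemma 3.3, $\mathcal Q_0^R$ has type $(1,R,H)$. The asserted types follow by induction from Lemmas 3.4 and 3.6(i).

If no weight exceeds $R$, every slope returned by Search satisfies $\|g\|\le R|g|_*\le HR$. This proves the second claim for $j=0$.

Let $j\ge1$. If no weight exceeds $R$, put $a^\dagger=R$. Otherwise let $b$ be the smallest weight exceeding $R$, and let $a^\dagger$ be the smallest grid point not less than $b$. In the latter case $a^\dagger<2b$.

For $a\ge a^\dagger$, at most $j-1$ distinct weights exceed $a$. By induction, Bridge does not fail. For $R\le a\le a^\dagger$, every weight is at most $R$ or at least $a/2$. By Lemma 3.6(ii), Bridge does not report a rejection.

Hence $a^\dagger$ is never discarded, and $\mathcal Q_j^R$ returns an affine function. So does $\mathcal O_j^R$. $\square$

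We can now prove the main result.

**Theorem 3.8.** *Under Assumptions 3.1 and 3.2, Algorithm 2.1 is well defined and stops at a point with $f(x_k)-f^*\le\epsilon$. The number of evaluations is at most*

$$(mK)^{Cm}\,J^{m-1}(\log_2J)^{m+1}\,\big\lceil\log_2(\Delta_0/\epsilon)\big\rceil, \tag{3.13}$$

*where $C$ is an absolute constant.*

*Proof.* We show by induction that $f(x_k)-f^*\le\Delta_k$. An acceptance preserves this inequality, so consider an iteration without one.

Let $b$ be the smallest weight, and let $R^\dagger\le2b$ be the smallest grid point not less than $b$. By Lemma 3.7, no trial in Step 3 fails when $R\ge R^\dagger$. Since $R^\dagger$ is eventually discarded, some trial with $R\le R^\dagger$ returns a function $\ell$. By Lemmas 3.4 and 3.7,

$$\ell\le\psi,\qquad \ell(0)\ge\frac9{10}\cdot\frac{15}8,\qquad \|\nabla\ell\|\le\frac{2R}H\le\frac{4b}H.$$

If $\psi(z)\le4$, then $\|z\|\le1/b$ by Lemma 3.3, and so $\psi(z)\ge27/16-4/H>3/2$. Thus $\psi>3/2$ everywhere. By (2.2),

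$$\inf_z\{f(x_k+z)+\delta\|z\|^2\}\ge f(x_k)-\frac{\Delta_k}{2K}.$$

Now (3.1) gives $f(x_k)-f^*\le\Delta_k/2$, which completes the induction.

By (2.3), at most $8K$ steps are accepted for each value of $\Delta_k$. There are therefore at most $(8K+1)\lceil\log_2(\Delta_0/\epsilon)\rceil$ iterations.

Each bisection on $\mathcal G$ makes at most $q=3\log_2J$ trials. Since $\rho\ge2^{-J}$, we have $T\le1024J$. Thus Bridge calls its generator at most $1+2T+N\le H^{95}J$ times. One call at level $j\ge1$ makes at most $NqH^{95}J$ calls at level $j-1$, and one call at level 0 makes at most $N$ calls of Search. An iteration therefore uses at most

$$qN\,(NqH^{95}J)^{m-1}N\le H^{189m}q^mJ^{m-1}$$

line searches. Lemma 3.3 and the definition of $H$ give (3.13). $\square$

*Remark 3.9.* Suppose that $\Omega(3K\Delta_0)$ has diameter $D_0$ and that $f$ is $G$-Lipschitz on it. Then (1.3) forces all semiaxes into $[\epsilon/G,D_0]$. For fixed $m,K,G,D_0,\Delta_0$, the bound becomes

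$$O\big(\log^m(1/\epsilon)\,(\log\log(1/\epsilon))^{m+1}\big).$$

## 4. Lower Bound and Examples

The exponent of $J$ in (3.13) cannot be lowered. Lower bounds of this kind for clustered quadratics are due to [7], and the reduction to polynomials is classical [11]. We include a short proof in the present parameters.

**Proposition 4.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon<1$, $J\ge\max\{2m,\log_2(3/\epsilon)\}$, and*

$$k<(c/m)^mJ^{m-1}\ln(1/\epsilon). \tag{4.1}$$

*For every deterministic method making $k$ evaluations in dimension $n\ge3k+3$, there is a convex quadratic on which its output has error greater than $\epsilon$. This quadratic satisfies $f(0)-f^*=1$ and Assumptions 3.1 and 3.2 with $\Delta_0=1$, $K=8$, $\delta=0$, and $r=\sqrt6\,2^{-J}$.*

*Proof.* Put $\xi_i=2^{(i-1)J/m}$ and $\Sigma=\bigcup_{i=1}^m[\xi_i,2\xi_i]$. Suppose that a polynomial $p$ of degree at most $k$ satisfies $p(0)=1$ and $p^2\le\epsilon$ on $\Sigma$. Define, for complex $\zeta$,

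$$M(s)=\max_{|\zeta|=s}\ln\frac{|p(\zeta)|}{\sqrt\epsilon}\ \ge\ \tfrac12\ln\frac1\epsilon.$$

By the three-circles theorem, $M$ is convex in $\ln s$.

The two-constants theorem [17] states that a subharmonic function bounded by $M_0\ge0$, and nonpositive on a boundary set of harmonic measure $\eta$ at a point, is at most $(1-\eta)M_0$ there. Apply it in the disk $|\zeta|<4\xi_i$ slit along $[\xi_i,2\xi_i]$. By scaling, the harmonic measure of the slit is at least an absolute constant $c_0>0$ on $|\zeta|=\xi_i$. Hence $M(\xi_i)\le(1-c_0)M(4\xi_i)$. Convexity then gives

$$M(s)\ge c_0M(\xi_i)\log_4(s/\xi_i)\qquad(s\ge4\xi_i).$$

Use this with $s=\xi_{i+1}$ for $i<m$, and let $s\to\infty$ for $i=m$. We obtain

$$k\ge\frac{c_0}{2\ln4}\Big(\frac{c_0J}{2m}\Big)^{m-1}\ln\frac1\epsilon.$$

This contradicts (4.1) with $c=c_0/3$.

By the minimax theorem, there is therefore a probability measure $\pi$ on $\Sigma$ with $\int p^2d\pi>\epsilon$ whenever $\deg p\le k$ and $p(0)=1$. By Carathéodory's theorem, we may assume that it has at most $2k+1$ atoms $t_j$, with masses $\pi_j>0$. Put

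$$A=\operatorname{diag}(t_j),\qquad y_j^*=\sqrt{2\pi_j/t_j},\qquad F(y)=\tfrac12(y-y^*)^TA(y-y^*).$$

Then $F(0)=1$, and $F>\epsilon$ on $\operatorname{span}\{Ay^*,\dots,A^ky^*\}$. Pass to the Lanczos basis generated by $Ay^*$. In this basis $A$ is tridiagonal, and that span consists of the first $k$ coordinates.

Let $f(x)=F(Q^Tx)+\frac12\|x-QQ^Tx\|^2$, where $Q$ has orthonormal columns. Treat the output as query $k+1$. Choose column $j$ after query $j$, orthogonal to all previous columns and to all queries so far. Choose any remaining columns orthogonal to all the queries. The answer to query $j$ depends only on the first $j$ columns, so the construction is consistent. At the output, $Q^Tx$ is supported on the first $k$ coordinates, and $f(x)>\epsilon$.

Finally, the Hessian of $f$ has its spectrum in $\Sigma$. The ellipsoid with semiaxis $\sqrt{2t/\xi_i}$ on the $i$th cluster satisfies (1.3) with $K=8$. For $t\in[\epsilon,3]$, these lengths lie in $[r,2^Jr]$. $\square$

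The following examples show the scope of Theorem 3.8. In each of them, $x^*$ is the minimizer and $s=x-x^*$.

*Example 4.2 (an unknown preconditioner).* Let $f$ be convex, with

$$c_1\|As\|^p\le f(x)-f^*\le c_2\|As\|^p,\qquad p\ge1.$$

Suppose that the singular values of the unknown invertible matrix $A$ lie in $m$ intervals $[\sigma_i,\chi\sigma_i]$. The semiaxes $(t/c_1)^{1/p}/\sigma_i$ give (1.3) with $K=(2\chi)^pc_2/c_1$. The condition number of $A$ enters (3.13) only through its logarithm. For $p=2$, this includes the class of [7], with smoothness and separability no longer required. On that smaller class, [7] has a much better dependence on the conditioning within each cluster.

*Example 4.3 (several orders of growth).* Let $f$ be convex, with

$$c_1\sum_{i=1}^m\|P_is\|^{p_i}\le f(x)-f^*\le c_2\sum_{i=1}^m\|P_is\|^{p_i}$$

near $x^*$, for unknown complementary orthogonal projectors $P_i$ and exponents $1\le p_i\le p$. For small $\Delta_0$, the semiaxes $\sqrt m\,(t/c_1)^{1/p_i}$ give (1.3) with $K=m(2\sqrt m)^pc_2/c_1$. Powell's singular function, one of the test problems in [3], has exponents 2 and 4.

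The convex functions in the class of [8] have exponents 1 and 2, on the normal and tangent spaces of the active manifold. For them, Remark 3.9 replaces $\log^3(1/\epsilon)$ by $\log^2(1/\epsilon)(\log\log(1/\epsilon))^3$. The method of [8], however, is parameter-free and allows nonconvex functions outside Assumption 3.1.

*Example 4.4 (a curved valley).* The function $f(x)=8|x_2-x_1^2|+(1-x_1)^2$ is nonconvex, but $f+8\|\cdot\|^2$ is convex. Near $(1,1)$ it satisfies the inequalities of Example 4.3 with exponents 1 and 2. The semiaxes are $O(\sqrt t)$, so Assumption 3.2 holds with $\delta=8$ for small $\Delta_0$ and large $K$. Multiplying both $1-x_1$ and $x_2-x_1^2$ by $1-\eta$ lowers $f$ by at least $\eta f(x)$, with a step of squared length $O(\eta^2f(x))$. A small fixed $\eta$ gives (3.1) for large $K$.

## 5. Conclusion

For convex functions satisfying (1.3), with $m$ and $K\ge8$ fixed and $J$ as in Proposition 4.1, the deterministic dimension-free cost of reducing the error by a factor $\epsilon\le1/2$ is $J^{m-1}\log(1/\epsilon)$, up to a power of $\log J$. This cost is attained with $O(m)$ stored vectors by nesting the projection in the spectral PRP direction.

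The constants have not been optimized and are too large for practical use, and no numerical experiments are reported. Functions with very different growth in opposite directions, such as $\max\{x,x^2\}$, do not satisfy (1.3) with a fixed $K$ and are not covered. It also remains open whether the power of $\log J$ can be removed.
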